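\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{res}[thm]{Result}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Rem}{\mathsf{Rem}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A short proof of the mean field limit for two-layer networks\\ and weight-tied autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide two-layer network is usually compared with its mean field limit at a cost that is exponential in a Lipschitz constant. For weight-tied autoencoders this constant grows with the dimension $d$. Nguyen (2021) proved, for a general class of networks trained by stochastic gradient descent, that polynomial width is nevertheless enough.

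We give a short proof of this theorem, with weaker hypotheses and a smaller error. The proof completes a square in the space of network outputs and then runs one second moment recursion. It needs no tail bound beyond Markov's inequality, and it dispenses with the assumed uniform bound on an empirical Hessian. We also recover the applications to autoencoders. There the required width drops from $d^4$ to $d^2$, and the dependence on the smallest eigenvalue of the data covariance disappears.
\end{abstract}

\section{Introduction}

Mean field theory replaces the neurons of a wide two-layer network by a probability distribution that evolves deterministically \cite{MMN,MMM}. The limit can sometimes be solved, and it then shows which features training selects. An example is the weight-tied autoencoder
\[
\hat x(x)=\frac1N A^\top\sigma(Ax),\qquad A\in\R^{N\times d}.
\]
For Gaussian data and the ReLU activation, Nguyen \cite{Ng} found the limit in closed form. Each principal direction is learned at its own speed and is shrunk by the regularization.

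Such a formula describes a finite network only if the width $N$ is large enough. Here the interaction between two neurons has a Lipschitz constant that grows with $d$, so the classical coupling argument asks for exponential width. The main theorem of \cite{Ng}, Theorem 7 there, shows that polynomial width suffices for a general class of multi-output networks. Its proof splits the error into four terms and controls them in five lemmas. The tools are martingale concentration, high moment estimates, union bounds over neurons and iterations, and an assumed uniform bound on an empirical Hessian. Checking this last assumption for autoencoders takes several further covering arguments.

We prove all four claims of that theorem without these tools. The reason a shorter proof exists is that the error in the network's output acts as a restoring force on the error in its weights. Once this force is kept, the Hessian bound is unnecessary, and the sampling of the neurons enters through a single variance. We then prove the two autoencoder theorems of \cite{Ng}, Theorems 13 and 15 there, for $N\gg d^2$. No result of \cite{Ng} is used. The conjecture made there that $N\gg d$ suffices is not settled here.

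\subsection{Relation with the literature}

\paragraph{Mean field limits of neural networks.}
The coupling with independent copies of the limit is classical \cite{Sz}, and was applied to stochastic gradient descent (SGD) in \cite{MMN,MMM}. The closest work is \cite{Ng}. From it we take the framework, the formulas for the autoencoder limits, and three ideas: to measure the error in mean square over neurons, to use the positivity of the interaction, and to stop before a cubic remainder matters. Nguyen credits the analysis of vortex methods \cite{GHL} as an inspiration.

Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV} bound the asymptotic fluctuations of the output by a Monte Carlo error in function space. The same error appears in our key inequality. Glasgow, Wu and Bruna \cite{GWB} and Glasgow and Bruna \cite{GB} reach long times by linearizing the error into a local Hessian and a positive semidefinite interaction Hessian, for smooth activations. Bottleneck autoencoders with compact parameter sets are treated in \cite{DBEM}. These works have different hypotheses, and we know of no earlier proof of Nguyen's theorem besides the original.

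\paragraph{Stability arguments.}
Asking for regularity of the limiting velocity field only is the principle of weak--strong stability, which underlies the modulated energy method \cite{Du,Se}. Stopped mean square estimates are standard for numerical schemes with locally Lipschitz coefficients \cite{HMS}. Our contribution is inequality (\ref{eq:key}), together with the observation that Nguyen's hypotheses control its remainder in the output space (Lemma \ref{lem:rem}).

\subsection{Organization}

Section \ref{sec:overview} describes the framework and the idea. Section \ref{sec:main} states the main theorem and contains its entire proof. Section \ref{sec:ae} treats autoencoders.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. For collections $\Theta=(\theta_i)_{i\le n}$ of vectors, we put $\langle\Theta,\Theta'\rangle_n=\frac1n\sum_i\langle\theta_i,\theta_i'\rangle$ and $|\Theta|_n^2=\langle\Theta,\Theta\rangle_n$. Maps of one vector act on collections entry by entry. The positive constants $C,c$ depend only on the terminal time $T$ and on the constants in the hypotheses, and $a\lesssim b$ means $a\le Cb$. The parameters $\kappa,\kappa_1,\kappa_2,\ldots\ge1$ may depend on the dimensions, but $C$ and $c$ never do.

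\section{Main contributions: An overview}\label{sec:overview}

\subsection{The framework}

\paragraph{Two-layer neural network.}
Let $z=(x,y)\sim\cP$ take values in $\R^{D_{\rm in}}\times\R^{D_{\rm out}}$, and let $\cH=L^2(\cP;\R^{D_{\rm out}})$, with norm $\|\cdot\|$. We regard $y$ as an element of $\cH$. A neuron with weight $\theta\in\R^D$ computes the function $\Phi(\theta)=\sigma_*(\cdot\,;\kappa\theta)\in\cH$. A distribution $\rho$ of neurons has output and risk
\[
f_\rho=\int\Phi\,\dd\rho,\qquad \cR(\rho)=\tfrac12\|f_\rho-y\|^2 .
\]
We write $f_\Theta$ and $\cR(\Theta)$ when $\rho$ is the empirical distribution of $\Theta$. Given a regularizer $\Lambda$, a step size $\epsilon$ and a schedule $\xi\ge0$, SGD starts from $N$ independent weights $\theta_i^0\sim\rho^0$ and uses fresh samples $z^k\sim\cP$:
\[
\Theta^{k+1}=\Theta^k-\epsilon\xi(k\epsilon)F(\Theta^k;z^k),\qquad
F_i(\Theta;z)=\kappa\nabla_2\sigma_*(x;\kappa\theta_i)^\top(f_\Theta(x)-y)+\nabla_1\Lambda(\theta_i,z).
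\]

\paragraph{Mean field limit.}
Define
\begin{gather*}
V_0(\theta)=-\langle\Phi(\theta),y\rangle,\qquad V(\theta)=V_0(\theta)+\E_\cP\Lambda(\theta,z),\\
U(\theta,\theta')=\langle\Phi(\theta),\Phi(\theta')\rangle,\qquad W(\theta;\rho)=\langle\Phi(\theta),f_\rho\rangle .
\end{gather*}
The limit is the nonlinear dynamics
\begin{equation}\label{eq:ode}
\frac{\dd}{\dd t}\bar\theta^t=-\xi(t)G_t(\bar\theta^t),\qquad G_t=\nabla V+\nabla_1W(\cdot\,;\rho^t),\qquad\rho^t={\rm Law}(\bar\theta^t).
\end{equation}
As in \cite{Ng}, derivatives are taken under $\E_\cP$. Thus $\Phi$ has derivative $J(\theta)=\kappa\nabla_2\sigma_*(\cdot\,;\kappa\theta):\R^D\to\cH$, and
\begin{equation}\label{eq:ids}
\nabla^2_{12}U(\theta,\theta')=J(\theta)^*J(\theta'),\qquad
\E_\cP F_i(\Theta;z)=G_t(\theta_i)+J(\theta_i)^*(f_\Theta-f_{\rho^t}).
\end{equation}

\subsection{Main result}

\begin{res}[Informal]
Suppose that $G_t$ is Lipschitz with a dimension-free constant, while the derivatives of $U$ and the gradient noise are polynomial in the dimensions. If $N$ and $1/\epsilon$ exceed a polynomial in the dimensions, then the weights and the risk of the network follow those of (\ref{eq:ode}) up to time $T$.
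\end{res}

Theorem \ref{thm:main} is the precise statement.

\subsection{Technical challenge}

One has to compare the force that the network exerts on its neuron $\theta_i$ with the force that the limit exerts on the coupled neuron $\bar\theta_i$. The proof in \cite{Ng} passes through the empirical force of the coupled neurons, and so needs this random field to be both concentrated and regular.

We pass through $G_t(\theta_i)$ instead. By (\ref{eq:ids}), the force left over is exactly $J(\theta_i)^*g$, where $g$ is the output error. The operator $J$ is large, but we never estimate this force. Pairing it with $\theta_i-\bar\theta_i$ and averaging over $i$ gives $\langle g,g+\text{small terms}\rangle$. Whatever $g$ is, this is at least $-\frac14\|\text{small terms}\|^2$.

\section{Mean field limit of multi-output two-layer networks}\label{sec:main}

\subsection{Theorem statement}

We keep the labels of \cite{Ng}. The following are required for $s,t\in[0,T]$ and all values of the weights.
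\begin{itemize}
\item[{\bf[A.1]}] $\int|\theta|^8\,\dd\rho^0\le C$, and $(\rho^t)_{t\le T}$ is a solution of (\ref{eq:ode}).
\item[{\bf[A.2]}] $0\le\xi(t)\le C$ and $|\xi(t)-\xi(s)|\lesssim|t-s|$.
\item[{\bf[A.3]}] $|\nabla_1U(\theta,\theta')|\lesssim\kappa_1(1+|\theta|)(1+|\theta'|^2)$, and
\[
|G_t(\theta)|\lesssim1+|\theta|,\qquad|G_t(\theta)-G_s(\theta')|\lesssim|\theta-\theta'|+(1+|\theta|)|t-s| .
\]
\item[{\bf[A.4]}] The derivative of $\nabla^2_{12}U$ in its first argument satisfies $\|\nabla^3_{121}U[\zeta,\theta]\|_\op\lesssim\kappa_3(1+|\theta|)$.
\item[{\bf[A.5]}] $(\E_\cP\langle a,F_i(\Theta;z)\rangle^2)^{1/2}\lesssim\kappa_5(1+|\theta_i|)(1+|\Theta|_N^2)$ for all unit vectors $a$.
\item[{\bf[A.7]}] $|\nabla V_0(\theta)|\lesssim1+|\theta|$.
\end{itemize}
Each of these follows at once from the assumptions in \cite{Ng}. There [A.1] has sub-Gaussian tails, [A.5] has sub-exponential tails, [A.3] bounds $\nabla V$ and $\nabla_1W$ separately, and [A.7] bounds $\nabla(V-V_0)$. We omit the Hessian assumption [A.6], and two further bounds in [A.4] with parameters $\kappa_2$ and $\kappa_4$.

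Let $\bar\theta_i^t$ solve the differential equation in (\ref{eq:ode}) from $\bar\theta_i^0=\theta_i^0$. These $N$ paths are i.i.d., with marginals $\rho^t$. Put $\bar\Theta^t=(\bar\theta_i^t)_{i\le N}$ and $\cE_k=|\Theta^k-\bar\Theta^{k\epsilon}|_N^2$.

\begin{thm}\label{thm:main}
Assume {\rm[A.1]--[A.5]}. Let $T\in\mathbb N\epsilon$ and $\delta>1$, and suppose that
\[
\gamma:=\delta^2\Big(\frac{\kappa_1}N+\epsilon D\kappa_5^2\Big)\lesssim\frac1{\kappa_3^2}.
\]
\begin{itemize}
\item[{\bf[B.1]}] With probability at least $1-C\delta^{-2}$, we have $\max_{k\le T/\epsilon}\cE_k\le\gamma$.
\item[{\bf[B.2]}] For each $1$-Lipschitz $\phi:\R^D\to\R$, with probability at least $1-C\delta^{-2}$,
\[
\max_{k\le T/\epsilon}\Big|\frac1N\sum_{i=1}^N\phi(\theta_i^k)-\int\phi\,\dd\rho^{k\epsilon}\Big|\lesssim\sqrt\gamma .
\]
\item[{\bf[B.3]}] If {\rm[A.7]} also holds, then with probability at least $1-C\delta^{-2}$,
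\[
\max_{k\le T/\epsilon}|\cR(\Theta^k)-\cR(\rho^{k\epsilon})|\lesssim\kappa_1\sqrt\gamma .
\]
\item[{\bf[B.4]}] Draw $\pi(1),\dots,\pi(M)$ independently and uniformly from $\{1,\dots,N\}$, and write $\Theta_\pi=(\theta_{\pi(i)})_{i\le M}$. If {\rm[A.7]} also holds, then for each $k\le T/\epsilon$ and $\delta_0>0$, with probability at least $1-C\delta^{-2}-2\delta_0^{-1}$,
\[
|\cR(\Theta^k_\pi)-\cR(\bar\Theta^{k\epsilon}_\pi)|\lesssim\kappa_1\delta_0^2\sqrt\gamma .
\]
\end{itemize}
\end{thm}

\begin{rem}[Theorem \ref{thm:main} implies Theorem 7 of \cite{Ng}]\label{rem:compare}
Put $L=\delta^2+\log^5(NT/\epsilon+1)$ and $\bar\kappa=\kappa_3+\kappa_4$. The hypotheses of that theorem include $L\kappa_1^2/N\lesssim\bar\kappa^{-2}$ and $\sqrt\epsilon D\kappa_5\delta\lesssim\bar\kappa^{-1}$, which give $\gamma\lesssim\kappa_3^{-2}$. Its conclusions are [B.1]--[B.4] with $\gamma$ replaced by a constant multiple of
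\[
\mathsf{err}=L\kappa_1^2/N+\sqrt\epsilon\,\kappa_5\delta/\bar\kappa+\epsilon D^2\kappa_5^2\delta ,
\]
and with further nonnegative terms added to the errors and the failure probabilities. Since $\delta^2\epsilon D\kappa_5^2=(\sqrt\epsilon\kappa_5\delta)(\sqrt\epsilon D\kappa_5\delta)\lesssim\sqrt\epsilon\kappa_5\delta/\bar\kappa$, we have $\gamma\lesssim\mathsf{err}$. So all four conclusions follow.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}

Two short lemmas are deferred to Section \ref{sec:aux}.

\subsubsection*{Step 0: Preliminaries}

Note that $\gamma\lesssim1$, so $\epsilon\lesssim1$ and $1/N\lesssim\delta^{-2}$. Let $w_i=1+|\theta_i^0|$. By [A.2], [A.3] and Gronwall's lemma, for $s,t\le T$,
\begin{equation}\label{eq:path}
|\bar\theta_i^t|+|\partial_t\bar\theta_i^t|\lesssim w_i,\qquad|\partial_t\bar\theta_i^t-\partial_s\bar\theta_i^s|\lesssim w_i|t-s| .
\end{equation}
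By Chebyshev's inequality, the event $\Ev=\{|\Theta^0|_N^2\le\E|\theta_1^0|^2+1\}$ fails with probability at most $C/N\lesssim\delta^{-2}$.

The sampling error $e_t=f_{\bar\Theta^t}-f_{\rho^t}$ is an average of $N$ i.i.d.\ centered elements of $\cH$. By [A.3],
\[
\|\Phi(\theta)-\Phi(0)\|^2=[U(\theta,\theta)-U(0,\theta)]-[U(\theta,0)-U(0,0)]\lesssim\kappa_1(1+|\theta|)^4 .
\]
Therefore
\begin{equation}\label{eq:mc}
\E\|e_t\|^2\le\frac1N\E\|\Phi(\bar\theta_1^t)-\Phi(0)\|^2\lesssim\frac{\kappa_1}N .
\end{equation}

\subsubsection*{Step 1: Claim [B.1]}

Fix $k<T/\epsilon$ and $t=k\epsilon$. Abbreviate $\Theta=\Theta^k$, $\bar\Theta=\bar\Theta^t$, $F=F(\Theta^k;z^k)$ and $g=f_\Theta-f_{\rho^t}$. Let $\E_k$ denote expectation given $\Theta^0,z^0,\dots,z^{k-1}$. Define the Taylor remainder
\begin{equation}\label{eq:rem}
\Rem=\frac1N\sum_{i=1}^N\big[\Phi(\bar\theta_i)-\Phi(\theta_i)-J(\theta_i)(\bar\theta_i-\theta_i)\big]\in\cH,
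\end{equation}
so that $\frac1N\sum_iJ(\theta_i)(\theta_i-\bar\theta_i)=g-e_t+\Rem$. Using (\ref{eq:ids}) and the Lipschitz bound on $G_t$, and then completing the square, we get
\begin{equation}\label{eq:key}
-\big\langle\Theta-\bar\Theta,\ \E_kF-G_t(\bar\Theta)\big\rangle_N
\ \le\ C\cE_k-\|g\|^2+\langle g,e_t-\Rem\rangle
\ \le\ C\cE_k+\tfrac14\|e_t-\Rem\|^2 .
\end{equation}

Let $\tau$ be the first index $\ell\le T/\epsilon$ with $\cE_\ell>\gamma$, and let $\tau=\infty$ if there is none. We work on the event $\Omega_k=\Ev\cap\{\tau>k\}$, which is determined before $z^k$ is drawn. There $|\Theta|_N+|\bar\Theta|_N\lesssim1$. Lemma \ref{lem:rem} gives $\|\Rem\|^2\lesssim\kappa_3\cE_k^{3/2}$, and $\kappa_3\cE_k^{1/2}\le\kappa_3\sqrt\gamma\lesssim1$. Together with [A.5], summed over a basis, this yields
\begin{equation}\label{eq:two}
\|\Rem\|^2\lesssim\cE_k,\qquad\E_k|F|_N^2\lesssim v,
\end{equation}
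where $v=D\kappa_5^2\ge1$. By (\ref{eq:path}),
\[
\Theta^{k+1}-\bar\Theta^{t+\epsilon}=\Theta-\bar\Theta-\epsilon\xi(t)\big(F-G_t(\bar\Theta)\big)+\epsilon^2Q,\qquad|Q|_N\lesssim1 .
\]
Take the squared norm and apply $\E_k$. Since $\xi\ge0$, the term of first order in $\epsilon$ is bounded by (\ref{eq:key}). The terms of higher order total at most $C\epsilon^2v$. Hence, by (\ref{eq:two}),
\[
\E_k\cE_{k+1}-\cE_k\le C\epsilon\big(\cE_k+\|e_t\|^2+\epsilon v\big)\qquad\text{on }\Omega_k .
\]
Put $u_k=\E[\mathbf 1_{\Ev}\,\cE_{k\wedge\tau}]$. Then $u_0=0$, and by (\ref{eq:mc}),
\[
u_{k+1}-u_k=\E[\mathbf 1_{\Omega_k}(\cE_{k+1}-\cE_k)]\le C\epsilon(u_k+\gamma\delta^{-2}).
\]
So $u_{T/\epsilon}\le e^{CT}\gamma\delta^{-2}$. On the other hand, $u_{T/\epsilon}\ge\gamma\,\Prob(\Ev\cap\{\tau<\infty\})$. Thus the event $\Omega=\Ev\cap\{\tau=\infty\}$ has probability at least $1-C\delta^{-2}$, which proves [B.1].

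\subsubsection*{Step 2: Claim [B.2]}

On $\Omega$, replacing $\Theta^k$ by $\bar\Theta^{k\epsilon}$ changes the average of $\phi$ by at most $\sqrt\gamma$. Apply Lemma \ref{lem:lln} with $H(\theta,\theta')=\phi(\theta)$, and note that $\delta/\sqrt N\le\sqrt\gamma$.

\subsubsection*{Step 3: Claim [B.3]}

We have $\cR(\rho)=\frac12\|y\|^2+\kappa_1\iint H\,\dd\rho\,\dd\rho$, where $\kappa_1H(\theta,\theta')=V_0(\theta)+\frac12U(\theta,\theta')$. On collections of any size $n$, the gradient of $\cR$ for $\langle\cdot,\cdot\rangle_n$ has entries $\nabla V_0(\theta_i)+\frac1n\sum_j\nabla_1U(\theta_i,\theta_j)$. By [A.3] and [A.7], its norm is at most $C\kappa_1(1+|\Theta|_n)^3$. Therefore
\begin{equation}\label{eq:risk}
|\cR(\Theta)-\cR(\Theta')|\lesssim\kappa_1(1+|\Theta|_n+|\Theta'|_n)^3\,|\Theta-\Theta'|_n .
\end{equation}
On $\Omega$ this gives $|\cR(\Theta^k)-\cR(\bar\Theta^{k\epsilon})|\lesssim\kappa_1\sqrt\gamma$ for all $k\le T/\epsilon$. By the same assumptions and the symmetry of $U$, Lemma \ref{lem:lln} applies to $H$. It gives $\sup_{t\le T}|\cR(\bar\Theta^t)-\cR(\rho^t)|\le\kappa_1\sqrt\gamma$ with probability at least $1-C\delta^{-2}$.

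\subsubsection*{Step 4: Claim [B.4]}

On $\Omega$, averaging over $\pi$ alone gives
\[
\E_\pi|\Theta^k_\pi-\bar\Theta^{k\epsilon}_\pi|_M^2=\cE_k\le\gamma,\qquad\E_\pi(1+|\Theta^k_\pi|_M+|\bar\Theta^{k\epsilon}_\pi|_M)^2\le C .
\]
Outside an event of conditional probability at most $2/\delta_0$, these two variables are at most $\delta_0\gamma$ and $C\delta_0$. Then (\ref{eq:risk}) with $n=M$ gives [B.4]. \qed

\subsection{Proofs of auxiliary lemmas}\label{sec:aux}

The assumptions do not bound a second derivative of $\Phi$ in $\cH$. They do make $J$ locally H\"older continuous with exponent $1/2$, and this is enough.

\begin{lem}[Control of the remainder]\label{lem:rem}
Under {\rm[A.4]}, for any $\Theta$ and $\bar\Theta$, the remainder (\ref{eq:rem}) satisfies
\[
\|\Rem\|^2\lesssim\kappa_3(1+|\Theta|_N+|\bar\Theta|_N)\,|\Theta-\bar\Theta|_N^3 .
\]
\end{lem}

\begin{proof}
Write $K=\nabla^2_{12}U$. By (\ref{eq:ids}) and [A.4],
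\[
\|J(\theta)-J(\theta')\|_\op^2=\big\|[K(\theta,\theta)-K(\theta',\theta)]-[K(\theta,\theta')-K(\theta',\theta')]\big\|_\op\lesssim\kappa_3(1+|\theta|+|\theta'|)|\theta-\theta'| .
\]
Put $a_i=\bar\theta_i-\theta_i$ and $m_i=1+|\theta_i|+|\bar\theta_i|$. The $i$-th summand in (\ref{eq:rem}) equals $\int_0^1[J(\theta_i+sa_i)-J(\theta_i)]a_i\,\dd s$. By H\"older's inequality,
\[
\|\Rem\|\lesssim\frac{\sqrt{\kappa_3}}N\sum_im_i^{1/2}|a_i|^{3/2}\le\sqrt{\kappa_3}\Big(\frac1N\sum_im_i^2\Big)^{1/4}\Big(\frac1N\sum_i|a_i|^2\Big)^{3/4}.\qedhere
\]
\end{proof}

The next lemma is the usual variance count for $U$-statistics \cite{Ho}, carried out in a space of paths.

\begin{lem}[Averages along independent paths]\label{lem:lln}
Assume {\rm[A.1]--[A.3]}. Let $H:\R^{2D}\to\R$ satisfy $|H(p)-H(p')|\lesssim(1+|p|+|p'|)^3|p-p'|$. Then with probability at least $1-C\delta^{-2}$,
\[
\sup_{t\le T}\Big|\frac1{N^2}\sum_{i,j}H(\bar\theta_i^t,\bar\theta_j^t)-\iint H\,\dd\rho^t\dd\rho^t\Big|\le\frac\delta{\sqrt N}.
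\]
\end{lem}

\begin{proof}
We may assume $H(0)=0$. On absolutely continuous functions, the Hilbert norm $\|u\|_*^2=u(0)^2+\int_0^T\dot u^2$ satisfies $\sup_t u(t)^2\le(1+T)\|u\|_*^2$. By (\ref{eq:path}), the path $t\mapsto H(\bar\theta_i^t,\bar\theta_j^t)$ has norm at most $C(w_i+w_j)^4$. Let $Y_{ij}$ be this path minus $t\mapsto\iint H\,\dd\rho^t\dd\rho^t$, which is its mean when $i\ne j$. By [A.1], $\E\|Y_{ij}\|_*^2\lesssim1$. Independence gives $\E\langle Y_{ij},Y_{kl}\rangle_*=0$ when the four indices are distinct, and there are at most $6N^3$ other quadruples. Hence $\E\|N^{-2}\sum_{i,j}Y_{ij}\|_*^2\lesssim1/N$, and Markov's inequality applies.
\end{proof}

\begin{rem}\label{rem:flex}
Assumptions [A.4] and [A.5] were used only to obtain (\ref{eq:two}). So they can be dropped, and the theorem holds with $\gamma=\delta^2(\kappa_1/N+\epsilon v)\lesssim1$ for a given $v\ge1$, provided that (\ref{eq:two}) holds on $\Ev'\cap\{\cE_k\le\gamma\}$. Here $\Ev'$ is any event determined by $\Theta^0$ that has probability at least $1-C\delta^{-2}$. One replaces $\Ev$ by $\Ev\cap\Ev'$ in the proof.
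\end{rem}

\section{Application to autoencoders}\label{sec:ae}

Now let $D=d$, $\kappa=\sqrt d$, $\xi=1$, and
\[
\Phi(\theta)(x)=\kappa\theta\,\sigma(\langle\kappa\theta,x\rangle),\qquad y=x\sim\mathsf N(0,\Sigma^2/d),\qquad\Lambda=\lambda|\theta|^2,\qquad\rho^0=\mathsf N(0,r_0^2I/d).
\]
Here $0\le\lambda,r_0\le C$, and $\Sigma$ is positive definite with $\|\Sigma\|_\op\le C$. The following settings contain those of \cite{Ng}.
\begin{itemize}
\item[{\bf[S.1]}] $\sigma(u)=\max(u,0)$, and $\Sigma=O\diag(\Sigma_1,\dots,\Sigma_d)O^\top$ with $O$ orthogonal.
\item[{\bf[S.2]}] $\sigma\in C^2$, with $\|\sigma\|_\infty,\|\sigma'\|_\infty,\|\sigma''\|_\infty,\int|\sigma''|\le C$. Moreover $\Sigma=\diag(\Sigma_1I_{d_1},\Sigma_2I_{d_2})$, with $d_1,d_2\ge cd$.
\end{itemize}
In [S.2], let $x_{[1]},x_{[2]}$ be the two blocks of $x$, and let $\chi_j=|x_{[j]}|$. Let $\omega_1,\omega_2$ be independent uniform unit vectors in $\R^{d_1},\R^{d_2}$, independent of everything else, with first coordinates $\omega_{11},\omega_{21}$. Put
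\[
q_j(a_1,a_2)=\E[\kappa\omega_{j1}\,\sigma(\kappa a_1\omega_{11}+\kappa a_2\omega_{21})].
\]

\subsection{Main result}

\begin{thm}\label{thm:ae}
Let $T\in\mathbb N\epsilon$, $\delta>1$ and $\gamma=\delta^2d(1/N+\epsilon)$, and suppose that $\gamma d\lesssim1$. In both settings, {\rm[B.1]--[B.4]} hold with $\kappa_1=d$ and the following limits.

\smallskip\noindent{\bf ReLU activation.} In {\rm[S.1]}, $\rho^t=\mathsf N(0,O\diag(r_{i,t}^2)O^\top/d)$. With $\eta_i=\Sigma_i^2-2\lambda$,
\[
r_{i,t}^2=\frac{r_0^2e^{2\eta_it}}{1+r_0^2\Sigma_i^2\int_0^te^{2\eta_is}\dd s},\qquad\cR(\rho^t)=\frac1{2d}\sum_{i=1}^d\Sigma_i^2\Big(1-\frac{r_{i,t}^2}2\Big)^2 .
\]

\noindent{\bf Bounded activation.} In {\rm[S.2]}, $\rho^t={\rm Law}(r_{1,t}\omega_1,r_{2,t}\omega_2)$ and $\cR(\rho^t)=\frac12\sum_j\E_\chi\Gamma_{j,t}(\chi)^2$. The random radii start from the block norms of $\theta^0\sim\rho^0$ and solve
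\begin{equation}\label{eq:radial}
\begin{gathered}
\dot r_{j,t}=-\partial_j\Psi_t(r_{1,t},r_{2,t})-2\lambda r_{j,t},\qquad\Psi_t(r_1,r_2)=\sum_{j}\E_\chi[\Gamma_{j,t}(\chi)\,r_jq_j(\chi_1r_1,\chi_2r_2)],\\
\Gamma_{j,t}(\chi)=\E_r[r_{j,t}\,q_j(\chi_1r_{1,t},\chi_2r_{2,t})]-\chi_j .
\end{gathered}
\end{equation}

\noindent{\bf Two-staged process.} In {\rm[S.1]}, sample $M=\mu d$ trained neurons as in {\rm[B.4]}, and put
\[
\cR_*^t=\cR(\rho^t)+\frac1{4\mu d^2}\sum_ir_{i,t}^2\sum_ir_{i,t}^2\Sigma_i^2 .
\]
For $t\ge0$ and $\epsilon_0>0$, with $\epsilon\to0$ along $t\in\mathbb N\epsilon$ and with constants independent of $t$,
\[
\limsup_{\epsilon\to0}\limsup_{N\to\infty}\Prob\Big\{|\cR(\Theta^{t/\epsilon}_\pi)-\cR_*^t|\ge\epsilon_0+\frac CM\Big\}\le C\exp\bigg(-c\Big(\frac{\epsilon_0\sqrt M}{1+1/\mu}\Big)^{1/2}\bigg).
\]
\end{thm}

\begin{rem}
This implies Theorems 13 and 15 of \cite{Ng}. With $L$ as in Remark \ref{rem:compare}, they assume $\epsilon d^6\delta^2\lesssim\kappa_*^2$ and $Ld^4/N\lesssim\kappa_*^2$, where $\kappa_*\lesssim\min_i\Sigma_i$ in [S.1] and $\kappa_*=1$ in [S.2]. These conditions give $\gamma d\lesssim1$ and $\gamma\lesssim Ld^2/N+\sqrt\epsilon\kappa_*\delta$, and the last sum is at most the error term there. The two-staged bound in \cite{Ng} has $\sqrt d/M$ in place of $1/M$, and the power $1/6$ in place of $1/2$.
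\end{rem}

\subsection{Proof of Theorem \ref{thm:ae}}

We use two standard facts about an $n\times d$ matrix $Z$ of independent standard Gaussians. First, $\Prob\{\|Z\|_\op>\sqrt n+\sqrt d+u\}\le2e^{-u^2/2}$ for $u\ge0$ \cite[Corollary 5.35]{Ve}. Second, for locally Lipschitz $Y$ and $p\ge1$, the Maurey--Pisier inequality \cite{Pi} gives
\begin{equation}\label{eq:pisier}
\|Y(Z)-\E Y(Z)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla Y(Z)\|_{\rm F}\big\|_{L^p}.
\end{equation}

\subsubsection*{Step 1: Reduction to properties of the limit}

We have
\begin{equation}\label{eq:J}
J(\theta)a=\kappa a\,\sigma(\langle\kappa\theta,x\rangle)+\kappa\theta\,\sigma'(\langle\kappa\theta,x\rangle)\langle\kappa a,x\rangle,\qquad\E\langle\kappa a,x\rangle^2\lesssim|a|^2 .
\end{equation}
Hence $\|\Phi(\theta)\|\lesssim\kappa(1+|\theta|^2)$, $\|J(\theta)\|_\op\lesssim\kappa(1+|\theta|)$ and $|\langle J(\theta)a,y\rangle|\lesssim(1+|\theta|)|a|$. This gives [A.7], and the bound on $\nabla_1U$ in [A.3] with $\kappa_1=d$.

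View a collection of weights as the matrix with these rows. Steps 2 and 3 show that the stated $\rho^t$ solves (\ref{eq:ode}), that $G_t$ satisfies [A.3], and that
\begin{equation}\label{eq:op}
\sup_{t\le T}\|\bar\Theta^t\|_\op\lesssim\|\Theta^0\|_\op .
\end{equation}
Granting this, by Remark \ref{rem:flex} it suffices to check (\ref{eq:two}) with $v=d$.

Since $\delta^2d^2\lesssim N$, the event $\Ev'=\{\|\kappa\Theta^0\|_\op\le C\sqrt N\}$ fails with probability at most $2e^{-N/2}\lesssim\delta^{-2}$. Put $A=\kappa\Theta^k$ and $\bar A=\kappa\bar\Theta^{k\epsilon}$. On $\Ev'\cap\{\cE_k\le\gamma\}$ we have $\|A-\bar A\|_{\rm F}^2=Nd\cE_k\lesssim N$, so $\|A\|_\op+\|\bar A\|_\op\lesssim\sqrt N$. By (\ref{eq:J}),
\[
N\,\Rem(x)=\bar A^\top[\sigma(\bar Ax)-\sigma(Ax)]-A^\top\diag(\sigma'(Ax))(\bar A-A)x .
\]
As $\sigma$ is Lipschitz, $\|\Rem\|^2\lesssim N^{-1}\E_\cP|(\bar A-A)x|^2\lesssim\cE_k$. Next, $|\sigma(Ax)|\lesssim\sqrt N(1+|x|)$, so the residual $b=N^{-1}A^\top\sigma(Ax)-x$ has $|b|\lesssim1+|x|$. Since
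\[
F_i=\kappa\,\sigma((Ax)_i)\,b+\kappa\,\sigma'((Ax)_i)(Ab)_i\,x+2\lambda\theta^k_i ,
\]
we get $|F|_N^2\lesssim d(1+|x|)^4$. This proves (\ref{eq:two}).

\subsubsection*{Step 2: The limit with ReLU activation}

By symmetry and the identity $\sigma(u)-\sigma(-u)=u$, the law $\rho=\mathsf N(0,K/d)$ has $f_\rho(x)=Kx/2$. In the same way, $\E_\cP\langle\Phi(\theta)(x),Bx\rangle=\frac12\theta^\top B\Sigma^2\theta$ for every matrix $B$. So the stated $\rho^t$ has the stated risk, and
\[
G_t(\theta)=O\diag\big(\tfrac12\Sigma_i^2r_{i,t}^2-\eta_i\big)O^\top\theta .
\]
The flow of $-G_t$ carries $\rho^0$ to $\rho^t$, because $\dot r_{i,t}=r_{i,t}(\eta_i-\frac12\Sigma_i^2r_{i,t}^2)$. This equation also gives $r_{i,t}\le\max(r_0,\sqrt2)$ and $|\dot r_{i,t}|\le C$, and hence [A.3]. The flow is linear with norm at most $e^{CT}$, which gives (\ref{eq:op}).

\subsubsection*{Step 3: The limit with bounded activation}

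Let $\cH_0\subset\cH$ be the closed subspace of functions $h(x)=(s_1(\chi)x_{[1]},s_2(\chi)x_{[2]})$, and put $S(h)=\max_j\|s_j\|_\infty$. Call a function or a law on $\R^d$ invariant if it is unchanged by orthogonal maps of each block. Let $\bar\Phi(\theta)=\E_\omega\Phi(r_1\omega_1,r_2\omega_2)$, where $r_j=|\theta_{[j]}|$. By symmetry,
\begin{equation}\label{eq:avg}
\bar\Phi(\theta)(x)_{[j]}=r_jq_j(\chi_1r_1,\chi_2r_2)\,x_{[j]}/\chi_j .
\end{equation}
The function $q_j$ vanishes at $a_j=0$ and has $|\partial_jq_j|\le\|\sigma'\|_\infty d/d_j$. So $\bar\Phi(\theta)\in\cH_0$ and $S(\bar\Phi(\theta))\lesssim|\theta|^2$.

For $h\in\cH_0$, the function $\psi_h(\theta)=\langle h,\Phi(\theta)\rangle$ is invariant, so it equals $\langle h,\bar\Phi(\theta)\rangle$. We claim that
\begin{equation}\label{eq:psi}
|\nabla\psi_h(\theta)|\lesssim\|h\|(1+|\theta|),\qquad\|\nabla^2\psi_h(\theta)\|_\op\lesssim S(h).
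\end{equation}
The directions of the two blocks of $x$ are uniform, and independent of each other and of $\chi$. Hence $\E\langle\kappa a,h(x)\rangle^2\lesssim|a|^2\|h\|^2$, and the first bound follows from (\ref{eq:J}) by Cauchy--Schwarz.

For the second bound, let $|a|=1$, $w=\langle\kappa a,x\rangle$, $u_j=\langle\kappa\theta_{[j]},x_{[j]}\rangle$ and $u=u_1+u_2$. Then
\[
\langle a,\nabla^2\psi_h(\theta)a\rangle=2\E[\langle\kappa a,h(x)\rangle\sigma'(u)w]+\E[\langle\kappa\theta,h(x)\rangle\sigma''(u)w^2].
\]
In absolute value, the first term is at most $C\|h\|\lesssim S(h)$, and the second is at most $S(h)\sum_j\E[|u_j|w^2|\sigma''(u)|]$. We may assume $\theta\ne0$. Let $\varsigma^2=\E u^2\ge\E u_j^2$. Gaussian regression on $u$ gives $\E[\,|u_j|w^2\mid u\,]\lesssim\varsigma(1+|u|/\varsigma)^3$. The product of this bound with the density of $u$ is at most $C$. So $\E[|u_j|w^2|\sigma''(u)|]\lesssim\int|\sigma''|\le C$, which proves (\ref{eq:psi}).

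For $X\in L^2(\rho^0;\R^d)$ put $h_X=\E\bar\Phi(X)-y\in\cH_0$. Consider the equation
\begin{equation}\label{eq:L2}
\dot X_t=-\nabla\psi_{h_{X_t}}(X_t)-2\lambda X_t,\qquad X_0(\theta)=\theta .
\end{equation}
We have $S(h_X)\lesssim1+\|X\|_{L^2}^2$. The first bound in (\ref{eq:psi}) and duality in $\cH_0$ give
\[
\|h_X-h_{X'}\|\lesssim(1+\|X\|_{L^2}+\|X'\|_{L^2})\|X-X'\|_{L^2}.
\]
By (\ref{eq:psi}), the right side of (\ref{eq:L2}) is therefore Lipschitz on balls of $L^2$, with dimension-free constants. It is minus the gradient of the nonnegative energy $\frac12\|h_X\|^2+\lambda\|X\|_{L^2}^2$, so $\int_0^t\|\dot X_s\|_{L^2}^2\dd s\le C$. Thus (\ref{eq:L2}) has a unique global solution, and $\|X_t\|_{L^2}+\|\dot X_t\|_{L^2}\lesssim1$ on $[0,T]$. By (\ref{eq:psi}) again, the field $G_t(\theta):=\nabla\psi_{h_{X_t}}(\theta)+2\lambda\theta$ satisfies [A.3].

This field is the gradient of an invariant function, so $G_t(\theta)_{[j]}=\beta_{j,t}(r_1,r_2)\theta_{[j]}$. Its Lipschitz bound gives $|\beta_{j,t}|\le C$. The flow therefore multiplies each block by a positive factor that is at most $e^{CT}$ and depends only on $t$ and the initial radii. This gives (\ref{eq:op}), since each of the two column blocks of $\Theta^0$ is multiplied on the left by a bounded diagonal matrix. It also shows that $\rho^t={\rm Law}(X_t)$ is invariant. Hence $f_{\rho^t}-y=h_{X_t}$, and (\ref{eq:L2}) is the dynamics (\ref{eq:ode}).

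By (\ref{eq:avg}), the blocks of $h_{X_t}$ are $\Gamma_{j,t}(\chi)x_{[j]}/\chi_j$, and $\psi_{h_{X_t}}(\theta)=\Psi_t(r_1,r_2)$. This yields the risk and (\ref{eq:radial}). Conversely, a solution of (\ref{eq:radial}) with locally bounded second moments gives a solution of (\ref{eq:L2}) once the initial directions are attached, so it is unique.

\subsubsection*{Step 4: The two-staged process}

In the stated limit, [B.4] shows that $\cR(\Theta^{t/\epsilon}_\pi)-\cR(\bar\Theta^t_\pi)\to0$ in probability. The sampled indices are distinct with probability tending to one. So it suffices to bound, with $\epsilon_0/2$ in place of $\epsilon_0$, the deviation of the risk $Y$ of $M$ independent neurons drawn from $\rho^t$. All constants below are independent of $t$, because $r_{i,t}\le\max(r_0,\sqrt2)$.

Since $\|\Phi(\theta)\|^2=\frac d2|\theta|^2|\Sigma\theta|^2$ and $\|f_{\rho^t}\|\le C$, Gaussian fourth moments give
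\[
\E Y=\cR(\rho^t)+\frac1{2M}\Big(\int\|\Phi\|^2\dd\rho^t-\|f_{\rho^t}\|^2\Big)=\cR_*^t+O(1/M).
\]
The output of these neurons is $f(x)=M^{-1}A^\top\sigma(Ax)$, where $A=Z\diag(r_{i,t})O^\top$ and $Z$ is an $M\times d$ standard Gaussian matrix. Put $a=\|Z\|_\op/\sqrt M$ and $b=\|Z\|_{\rm F}/\sqrt{Md}$. Then $\|f\|\lesssim ab$, and the derivative of $Z\mapsto f$, from the Frobenius norm to $\cH$, has norm at most $Ca/\sqrt M$. Hence $\|\nabla Y\|_{\rm F}\lesssim(1+ab)a/\sqrt M$.

Finally, $\|a\|_{L^p}\lesssim\sqrt{p(1+1/\mu)}$ and $\|b\|_{L^p}\lesssim\sqrt p$. So (\ref{eq:pisier}) and H\"older's inequality give
\[
\|Y-\E Y\|_{L^p}\lesssim p^2(1+1/\mu)/\sqrt M\qquad(p\ge1).
\]
Markov's inequality, optimized over $p$, gives the stated tail bound. \qed

\end{document}
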